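\documentclass[a4paper,onecolumn,unpublished]{quantumarticle}
\pdfoutput=1
\usepackage{amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\E}{\mathbb E}
\newcommand{\G}{\mathcal G}
\newcommand{\En}{\mathcal E}
\newcommand{\Z}{\mathcal Z}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\ran}{ran}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}

\begin{document}
\title{Absorption and heavy frequency tails in quantum re-uploading models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
With $L$ Haar-random trainable layers, a quantum re-uploading model has a Gaussian frequency profile of width $\sqrt L$. We ask what replaces this law for a structured ansatz, and find that the answer is governed by the absorption witness, a quantity introduced to study gradients. For independent, identically distributed layers that can be set to the identity, and for any state and observable, there are exactly three possibilities. The Fourier weight above frequency $K$ is at most Gaussian, or it is of order $\sqrt L/K$ throughout $\sqrt L\le K\le cL$, or it is of order one up to $K=cL$. For universal gate sets, the power law occurs if and only if the absorption witness of the data generator stays away from zero at large depth. We then allow arbitrary fixed gates, with random input and readout. The mean-square frequency is either bounded or of order $L^\alpha$, and the possible exponents are exactly $1$, $2$, and the rationals between them with even denominator.
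\end{abstract}
\maketitle

\section{Introduction}

A quantum re-uploading (QRU) model alternates trainable gates with gates that encode a classical input~\cite{reupload}. Its output is a trigonometric polynomial in that input~\cite{vidal,schuld}. The degree grows linearly with the number $L$ of uploads, but a frequency is of little use if its coefficient is almost always negligible. One therefore wants to know how the Fourier weight is distributed when the parameters are random.

Barthe and P\'erez-Salinas~\cite{bps} studied this for Haar-random layers and obtained a Gaussian profile of width $\sqrt L$, which they called vanishing high frequencies. Mhiri et al.~\cite{mhiri} related the variances of the coefficients to the redundancies of the frequencies, for multilayer models with 2-design blocks and for single-layer models under weaker assumptions. Paul, Jeevanesan and Jung~\cite{paul} showed that the redundancies become Gaussian for any repeated generator with integer spectrum. The dependence of the coefficients on a given ansatz has also been analysed~\cite{wiedmann,campbell}. These works leave open the large-depth profile when the layers are far from a design. That case matters because symmetries and small Lie algebras are standard ways to avoid barren plateaus~\cite{mcclean,larocca,ragone}.

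In a separate part of Ref.~\cite{bps}, the gradients of a QRU model are compared with those of its base circuit, obtained by deleting the data gates. The difference is bounded by an \emph{absorption witness}, which measures how far the random parameters are from hiding the data. We ask whether the two subjects are related: \emph{does absorption decide whether high frequencies vanish?}

Our first result answers this for every ansatz that contains the identity. The first-order witness of the data generator converges to the distance between two averages of that generator, and these two averages determine which of three profiles occurs. In the intermediate profile, which requires a failure of absorption, the tail is a power law. Frequencies of order $L$ then carry total variance of order $L^{-1/2}$, although their normalized redundancy is exponentially small. This happens for a single qubit, and for one of the translation-invariant models of Ref.~\cite{bps}.

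Our second result removes the assumption on the layers and finds every possible growth exponent of the mean-square frequency. Fixed gates can produce $L^{5/4}$ or $L^{11/6}$, but no choice of layers produces $L^{4/3}$, $L\log L$ or $L^{1/2}$.

The closest mathematical work concerns quantum walks with coins that are random in time, where the input plays the role of momentum and the frequency that of position. Linear growth of the variance~\cite{brun}, Gaussian limits at each momentum~\cite{avww} and moderate deviations~\cite{joye} are known for particular coins or under spectral assumptions on a transfer operator. We use the same operator, and our results come from the inputs at which its gap closes. The idea that isolated long-lived modes cause superdiffusion is familiar from the random dimer model~\cite{dimer} and from nodal dephasing~\cite{nodal}, where the order of a node tunes the exponent. To our knowledge, the tail criterion and the classification of exponents are new, also for quantum walks.

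Section~\ref{sec.background} fixes notation. Section~\ref{sec.tails} states the three profiles and gives examples, and Section~\ref{sec.exponents} treats fixed gates. Sections~\ref{sec.discussion} and~\ref{sec.conclusions} discuss and summarize the results. The longer proofs are in the appendix.

\section{Background}\label{sec.background}

We work on $n$ qubits, with $N=2^n$. The data generator $g$ is a traceless Hermitian matrix whose eigenvalues differ by integers. The trainable layers $W_1,W_2,\dots$ are independent random unitaries with a common law $\nu$. The circuit is
\begin{equation}
U_L(x)=V_L(x)\cdots V_1(x),\qquad V_l(x)=e^{igx}W_l,
\end{equation}
and $U_L(0)$ is the base circuit. A state $\rho$ and an observable $H$ give the hypothesis function
\begin{equation}
h(x)=\Tr\big(HU_L(x)\rho\,U_L(x)^\dagger\big)=\sum_{|k|\le 2\|g\|_\infty L}a_ke^{ikx}.
\end{equation}
We describe its frequency profile by the \emph{tail weight} and the \emph{mean-square frequency},
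\begin{equation}
\tau_L(K)=\sum_{|k|>K}\E|a_k|^2,\qquad
m_L=\sum_kk^2\,\E|a_k|^2=\E\int_0^{2\pi}|h'(x)|^2\frac{dx}{2\pi}.
\end{equation}

Positive constants $c,C$ may change from line to line. They may depend on $(g,\nu,\rho,H)$, but never on $L$, $K$ or $x$. The symbol $\asymp$ denotes upper and lower bounds with such constants. Lower bounds are meant for all sufficiently large $L$.

\section{Frequency tails of QRU models}\label{sec.tails}

In this section the ansatz \emph{contains the identity}, meaning that $I$ is in the support of $\nu$. This covers products of rotations with uniform or Gaussian angles, and the Haar measure of any closed subgroup.

\subsection{Absorption of the data generator}

Let $\G_0$ be the closed group generated by the support of $\nu$, and let $\G$ be the closed group generated by $\G_0$ and all $e^{igt}$. Write $\mathfrak g$ for the space of Hermitian $A$ with $e^{itA}\in\G$ for all real $t$.

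\begin{definition}[Twirled generators]
With normalized Haar measures, set
\begin{equation}
g_0=\int_{\G_0}u^\dagger gu\,du,\qquad g_*=\int_{\G}u^\dagger gu\,du .
\end{equation}
\end{definition}

Both belong to $\mathfrak g$. The first is the part of $g$ conserved by the base circuit, and the second is the part conserved by the whole model.

The witnesses of Ref.~\cite{bps} compare the second moments of an evolved observable with and without data. We use the first-moment version, with $g$ itself as the observable:
\begin{equation}
\mathcal B_L=\E_x\Big\|\E\big[U_L(x)^\dagger gU_L(x)-U_L(0)^\dagger gU_L(0)\big]\Big\|_1 .
\end{equation}
Here $x$ follows any distribution without atoms. A partial trace shows that $N\mathcal B_L$ is at most the second-moment witness of $g+I$.

\begin{lemma}[Witness at large depth]\label{le.witness}
$\displaystyle\lim_{L\to\infty}\mathcal B_L=\|g_0-g_*\|_1$.
\end{lemma}
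We prove this in Appendix~\ref{app.mixing}.

\subsection{Three frequency profiles}

A particular state and observable may be blind to part of $\mathfrak g$, so we need one more notion.

\begin{definition}[Visibility]
An element $A\in\mathfrak g$ is \emph{visible} if $\Tr\big(u^\dagger Hu\,[A,v\rho v^\dagger]\big)\ne0$ for some $u,v\in\G$.
\end{definition}

The invisible elements form a subspace preserved by conjugation with $\G$. Since $g_*$ is an average of conjugates of $g_0$, it is invisible whenever $g_0$ is. Hence exactly one of the following cases applies.

\begin{theorem}[Trichotomy]\label{th.tails}
Suppose that the ansatz contains the identity.
\begin{itemize}
\item[(a)] If $g_0$ is invisible, then $\tau_L(K)\le Ce^{-cK^2/L}$ for all $K\ge0$, and $m_L\le CL$.
\item[(b)] If $g_0$ is visible and $g_*$ is invisible, then $m_L\asymp L^{3/2}$ and
\begin{equation}\label{eq.power}
\tau_L(K)\asymp\sum_{|k|>K}\Var(a_k)\asymp\frac{\sqrt L}{K}\qquad\text{for }\sqrt L\le K\le cL .
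\end{equation}
\item[(c)] If $g_*$ is visible, then $m_L\asymp L^2$ and $\tau_L(cL)\ge c$.
\end{itemize}
In cases (b) and (c), the Lipschitz constant satisfies $\E\max_x|h'(x)|\asymp L$.
\end{theorem}
The proof occupies Appendix~\ref{app.tails}.

Case (c) has a simple cause: $g_*$ commutes with every gate, so a factor $e^{ig_*Lx}$ can be pulled out of the circuit. Case (b) can be understood as follows. The base circuit never randomizes $g_0$. Only the data gates do, and at a small input $x$ they need about $x^{-2}$ layers. Contributions to $h'(x)$ add coherently over that many layers, which gives a slope of order $\sqrt L/|x|$ for $|x|\gtrsim L^{-1/2}$. The function therefore oscillates faster than $K$ on an interval of length about $\sqrt L/K$.

\subsection{Symmetries and gradients}

For universal gate sets, the criterion does not depend on the state or the observable.

\begin{corollary}[Absorption decides the tail]\label{cor.universal}
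Suppose also that $\G\supseteq SU(N)$, and that neither $\rho$ nor $H$ is a multiple of $I$. The following are equivalent:
\begin{itemize}
\item[(i)] $\mathcal B_L\to0$;
\item[(ii)] $\Tr(gA)=0$ for every $A$ that commutes with $\G_0$;
\item[(iii)] $\tau_L(K)\le Ce^{-cK^2/L}$ for some $c,C$ and all $K,L$.
\end{itemize}
If they fail, the power law \eqref{eq.power} holds.
\end{corollary}
\begin{proof}
Here $g_*=0$. The invisible traceless elements form an ideal of $\mathfrak{su}(N)$. It is proper, because some conjugates of $H$ and $\rho$ fail to commute, so it is zero. By Lemma~\ref{le.witness} and Theorem~\ref{th.tails}, each condition is then equivalent to $g_0=0$, and case (b) applies otherwise.
\end{proof}

If the base circuit has any nontrivial symmetry, condition (ii) confines $g$ to a proper subspace. Gaussian tails are then the exception.

The profile also controls how strongly high frequencies of a target $y$ affect the initial gradient. For the squared loss with uniform inputs, $y$ enters the gradient only through $-2\sum_k\overline{y_k}\,\nabla_\theta a_k$, where $y_k$ are its Fourier coefficients.

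\begin{corollary}[Gradients at high frequencies]\label{cor.grad}
Let each layer be a product of rotations whose generators have integer spectra, with independent angles uniform on $[0,2\pi]$. Then $\sum_{|k|>K}\E\|\nabla_\theta a_k\|^2$ is at most $CLe^{-cK^2/L}$ in case (a). In case (b) it is at least $c\sqrt L/K$ for $\sqrt L\le K\le cL$.
\end{corollary}
\begin{proof}
Each $a_k$ is a trigonometric polynomial of bounded degree in each of $O(L)$ angles. Parseval's identity in the angles gives $\Var(a_k)\le\E\|\nabla_\theta a_k\|^2\le CL\Var(a_k)$.
\end{proof}

\subsection{Examples}

All angles in these examples are uniform.

\paragraph{One qubit.} Take $g=Z/2$ and $W=e^{i\theta\sigma}$, where $\sigma=Z\cos\varphi+X\sin\varphi$ and $0<\varphi\le\pi/2$. Then $\G=SU(2)$ and $g_0=\tfrac12\sigma\cos\varphi$. For non-scalar $\rho$ and $H$, the Gaussian bound holds when the two rotation axes are orthogonal. Every other angle gives the power law.

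\paragraph{A permutation-invariant model.} Model (B) of Ref.~\cite{bps} has $g=\sum_qX_q$, and $\sum_qY_q$ is among its trainable generators. An element of $\G_0$ sends $g$ to $-g$, so $g_0=0$. This proves the Gaussian tail bound suggested by the simulations of that model.

\paragraph{An Ising ring.} The first translation-invariant model of Ref.~\cite{bps} has $g=\sum_qZ_qZ_{q+1}$, $H=\sum_qX_q$ and $W=e^{i\theta H}$. Take $\rho=|0\cdots0\rangle\langle0\cdots0|$. We show that case (b) applies for every $n\ge3$.

The matrix $g_*$ commutes with $\G$, and so with every $u^\dagger Hu$. It is therefore invisible. Next, $g_0=\frac12\sum_q(Z_qZ_{q+1}+Y_qY_{q+1})$. If it were invisible, differentiating in $u$ and $v$ would give $\Tr([H',g_0]\rho')=0$ for
\[
H'=[H,g],\qquad \rho'=[g,[H,\rho]]=-4(H\rho+\rho H).
\]
But $[H',g_0]$ is a nonzero multiple of $A=\sum_q(Z_{q-1}X_qZ_{q+1}-Y_{q-1}X_qY_{q+1})$, and $\Tr(A\rho')=-8n$.

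\section{Growth exponents with fixed gates}\label{sec.exponents}

We now allow any law $\nu$, so that layers may contain fixed gates. To isolate the effect of the layers, we place independent unitaries from a 2-design before and after $U_L(x)$, and assume that $\rho$ and $H$ are not multiples of $I$. We call this \emph{random input and readout}. Up to a constant factor, $m_L$ is then the mean-square displacement of the quantum walk with shift $e^{igx}$, coins $W_l$ and a maximally mixed initial coin.

\begin{theorem}[Allowed exponents]\label{th.exponents}
For any $g$ and $\nu$, with random input and readout, either $m_L$ is bounded or $m_L\asymp L^\alpha$ with
\begin{equation}\label{eq.set}
\alpha\in\{1,2\}\cup\Big\{2-\frac{2s+1}{2r}\ :\ r,s\in\mathbb Z,\ 0\le s<r\Big\}.
\end{equation}
\end{theorem}
Appendix~\ref{app.exponents} contains the proof.

The last set consists of the rationals in $(1,2)$ whose reduced denominator is even. Near an exceptional input, a mode that changes over $|x|^{-q}$ layers and carries a part of $g$ of size $|x|^s$ contributes $L^{2-(2s+1)/q}$. Odd values of $q$ do occur, and they describe slow rotations. The main step of the proof shows that rotating modes are commutators, and that $g$ is too close to orthogonal to these commutators for them to dominate.

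\begin{theorem}[Attained exponents]\label{th.attained}
Every alternative in Theorem~\ref{th.exponents} occurs. The exponent $2-(2s+1)/(2r)$ is attained on $\lceil\log_2(r+1)\rceil$ qubits, with one fixed gate and one trainable angle per layer.
\end{theorem}
The construction is given in Appendix~\ref{app.attained}. For instance, two qubits suffice for the exponents $7/6$, $5/4$, $3/2$, $7/4$ and $11/6$.

\section{Discussion}\label{sec.discussion}

Redundancies depend only on $g$. The single-qubit example shows that they cannot determine the large-depth profile, since an arbitrarily small tilt of the trainable axis changes a Gaussian tail into a power law. Conversely, Gaussian decay needs much less than a design. The linear condition $g_0=0$ is enough, and it can often be checked by hand.

In case (b), most of the weight still sits at frequencies of order $\sqrt L$, because the weight above $t\sqrt L$ is $O(1/t)$. A weak limit for $k/\sqrt L$ therefore does not determine the growth of $m_L$. The rapid oscillations are confined to the neighbourhood of finitely many inputs, which always include $x=0$. This is relevant when data are centred, since they then lie where the model is least smooth.

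Our results have three limitations. They concern large depth for a fixed model, and the constants may deteriorate exponentially with the number of qubits. In particular, Corollary~\ref{cor.grad} does not exclude a barren plateau. They describe random parameters and say nothing about the end of training. Finally, with fixed gates we determine only the second moment, and only for random input and readout.

\section{Conclusions}\label{sec.conclusions}

For an ansatz that contains the identity, two averages of the data generator determine the frequency tail, and their distance is the large-depth absorption witness. For universal gate sets, high frequencies vanish at a Gaussian rate exactly when this witness tends to zero. Otherwise the tail is $\sqrt L/K$ and the average Lipschitz constant is linear in the depth. Fixed gates enlarge the single anomalous exponent $3/2$ to all rationals in $(1,2)$ with even denominator, and to no others. It remains open what replaces this list for multidimensional data, where the exceptional inputs need not be isolated.

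\appendix
\section{Proofs}

\subsection{The transfer operator}\label{app.transfer}

Matrices carry the inner product $\ip AB=\Tr A^\dagger B$ and its norm. With $V=e^{igx}W$, define
\[
T_xA=\E[V^\dagger AV].
\]
This is a positive unital map and a contraction. It is analytic and $2\pi$-periodic in $x$. We often omit $x$. Its Dirichlet form is
\begin{equation}\label{eq.form}
\En(A)=\E\|V^\dagger AV-A\|^2=2\re\ip{A}{(1-T)A}.
\end{equation}
Put $S_L(A)=\sum_{l=1}^LU_l^\dagger AU_l$. The product rule gives $U_L'=iU_LS_L(g)$. By independence,
\begin{equation}\label{eq.M}
M_L(A):=\E\|S_L(A)\|^2=L\|A\|^2+2\sum_{j=1}^{L-1}(L-j)\re\ip{A}{T^jA}.
\end{equation}
Note that $\sqrt{M_L(\cdot)}$ is a seminorm. The next lemma is Gordin's martingale decomposition~\cite{gordin}.

\begin{lemma}\label{le.poisson}
Let $A=(1-T)f$ and $D=\E\|V^\dagger fV-Tf\|^2$. Then $D=\En(f)-\|A\|^2$, and
\begin{align}
M_L(A)&\le\min\big(L^2\|A\|^2,\ 6L\|A\|\|f\|\big),\label{eq.crude}\\
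\big|\sqrt{M_L(A)}-\sqrt{LD}\big|&\le2\|f\|.\label{eq.gordin}
\end{align}
\end{lemma}
\begin{proof}
We have $D=\|f\|^2-\|f-A\|^2=\En(f)-\|A\|^2$. The matrices $A$ and $\sum_{j=1}^mT^jA$ have norm at most $2\|f\|$, so \eqref{eq.M} gives \eqref{eq.crude}. Finally,
\[
S_L(A)=\sum_{l=1}^LU_{l-1}^\dagger\big(V_l^\dagger fV_l-Tf\big)U_{l-1}+Tf-U_L^\dagger(Tf)U_L,
\]
and the summands are martingale differences of mean square $D$.
\end{proof}

\subsection{Mixing, and proof of Lemma~\ref{le.witness}}\label{app.mixing}

Assume that the ansatz contains the identity. Let $\sigma$ be a finite-dimensional unitary representation of $\G$. Write $R_t=\sigma(e^{igt})$ and $\bar\sigma=\E\sigma(W)$. Let $P$ be the orthogonal projector onto the $\G_0$-fixed vectors, and put $v^\perp=v-Pv$.

For independent $W,W'$ we have $\|v\|^2-\|\bar\sigma v\|^2=\frac12\E\|\sigma(W)v-\sigma(W')v\|^2$. Since $I$ is in the support of $\nu$, this form vanishes exactly on $\ran P$. Thus, for some $\delta>0$,
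\begin{equation}\label{eq.gap}
\|v\|^2-\|\bar\sigma v\|^2\ge\delta\|v^\perp\|^2 .
\end{equation}
So $\bar\sigma$ is the direct sum of the identity on $\ran P$ and a strict contraction, and \eqref{eq.gap} also holds for its adjoint.

Let $\Z=\{v:(R_tv)^\perp=0\text{ for all }t\}$, with projector $P_\Z$. Both $\Z$ and $\Z^\perp$ are $\G$-invariant, and $\Z$ contains the $\G$-fixed vectors. The next proof adapts the observability argument for damped systems~\cite{haraux}.

\begin{lemma}\label{le.mixing}
For all sufficiently small $x>0$ and all $m\ge0$,
\[
\|(R_x\bar\sigma)^m-R_{mx}P_\Z\|\le Ce^{-cmx^2}.
\]
If $g_*=0$, then $\Z$ is the space of $\G$-fixed vectors.
\end{lemma}
\begin{proof}
The two operators agree on $\Z$. By analyticity in $t$ and compactness, there is $\gamma>0$ with $\max_{0\le t\le1}\|(R_tv)^\perp\|\ge2\gamma$ for every unit $v\in\Z^\perp$. For small $x$, some integer $0\le j<J:=\lfloor1/x\rfloor+1$ therefore has $\|(R_{jx}v)^\perp\|\ge\gamma$.

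Let $v_i=(R_x\bar\sigma)^iv$. Since $\|v_{i+1}-R_xv_i\|\le2\|v_i^\perp\|$,
\[
\gamma\le\|v_j^\perp\|+\|v_j-R_{jx}v\|\le2\sum_{i<J}\|v_i^\perp\|.
\]
By \eqref{eq.gap} and Cauchy--Schwarz, $1-\|v_J\|^2\ge\delta\gamma^2/(4J)$. Iterating over blocks of $J$ steps proves the bound.

The group $\G_0$ acts trivially on $\Z$, so $\G$ acts there through an abelian group. All conjugates $u^\dagger gu$ then act on $\Z$ as $g$ does, and so does their average $g_*$. If $g_*=0$, then $R_t$ is trivial on $\Z$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{le.witness}]
Take $\sigma(u)A=uAu^\dagger$, so that $T_x^*=R_x\bar\sigma$ and $Pg=g_0$. By \eqref{eq.gap}, $T_0^Lg\to g_0$.

For all but finitely many $x$ modulo $2\pi$, distinct eigenvalues $\omega$ of $[g,\cdot]$ give distinct numbers $e^{i\omega x}$. Fix such an $x$, and suppose that $T_x^*A=\lambda A$ with $|\lambda|=1$. Then \eqref{eq.gap} gives $A^\perp=0$ and $R_xA=\lambda A$. Hence $A$ is an eigenvector of every $R_t$, and $A\in\Z$. It follows that $T_x^L\to0$ on $\Z^\perp$.

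The matrix $P_\Z g$ is fixed by $\G_0$ and by every $R_t$, so it equals $g_*$. Thus $T_x^Lg\to g_*$. Since $\mathcal B_L=\E_x\|T_x^Lg-T_0^Lg\|_1$, dominated convergence finishes the proof.
\end{proof}

\subsection{Proof of Theorem~\ref{th.tails}}\label{app.tails}

\subsubsection{Reduction to a matrix element}

Let $\phi(w)=\Tr(Hw\rho w^\dagger)$ on $\G$. We may assume $\phi\not\equiv0$. The functions $w\mapsto\phi(uwv)$, with $u,v\in\G$, span a finite-dimensional subspace of $L^2(\G)$. Right translation defines a unitary representation $\pi$ on it. If $b=\phi$ and $a$ represents evaluation at $I$, then $\phi(w)=\ip{a}{\pi(w)b}$.

For $A\in\mathfrak g$, define $\pi(A)$ by $\pi(e^{itA})=e^{it\pi(A)}$. Then
\[
\ip{a}{\pi(u)\pi(A)\pi(v)b}=-i\frac{d}{dt}\phi(ue^{itA}v)\Big|_{t=0}=\Tr\big(u^\dagger Hu[A,v\rho v^\dagger]\big).
\]
So $\pi(A)\ne0$ if $A$ is visible. If $A$ is invisible, the second equality shows that $\pi(A)$ annihilates every spanning function. Also, $\pi(g)$ has integer spectrum, because $e^{2\pi ig}$ is a scalar and acts trivially.

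Replace $g$, $W_l$, $\G_0$, $\G$ and $\mathfrak g$ by their images under $\pi$. This commutes with both twirls, and Lemmas~\ref{le.poisson} and~\ref{le.mixing} still apply. From now on $h(x)=\ip a{U_L(x)b}$, visible means nonzero, and
\begin{equation}\label{eq.Q}
Q(A):=\int_\G\int_\G|\ip a{uAvb}|^2\,du\,dv\ge c\|A\|^2\qquad(A\in\mathfrak g).
\end{equation}
We have $|h|\le C$ and $|h'|\le C\|S_L(g)\|\le CL$. On matrices, the symbols $P$, $\perp$ and $R_t$ refer to the conjugation representation.

We will also use complex inputs. Let $\Gamma A=gA+Ag$, a self-adjoint map with $e^{-y\Gamma}A=e^{-yg}Ae^{-yg}$. For $z=x+iy$,
\begin{equation}\label{eq.complex}
\E|h(z)|^2\le C\big\|\E[U_L(z)^\dagger U_L(z)]\big\|=C\big\|(T_xe^{-y\Gamma})^LI\big\|.
\end{equation}

\subsubsection{Case (a)}

Here $g_0=0$. If $A$ commutes with $\G_0$, then $P\Gamma A=g_0A+Ag_0=0$. Hence $P\Gamma P=0$. For any $A$, put $B=e^{-y\Gamma}A$. The inequality $e^t\ge1+t$ gives
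\[
\|A\|^2\ge\|B\|^2+2y\ip B{\Gamma B}\ge\|B\|^2-4|y|\,\|\Gamma\|\,\|B\|\,\|B^\perp\|.
\]
Combining this with \eqref{eq.gap} and maximizing over $\|B^\perp\|$, we get
\[
\|T_0B\|^2\le\|A\|^2+4\delta^{-1}y^2\|\Gamma\|^2\|B\|^2 .
\]
Thus $\|T_0e^{-y\Gamma}\|\le e^{Cy^2}$ for $|y|\le1$. For $|y|>1$ the same bound is trivial.

Since $T_xe^{-y\Gamma}=T_0e^{-y\Gamma}R_{-x}$, Parseval's identity and \eqref{eq.complex} give $\sum_ke^{-2ky}\E|a_k|^2\le Ce^{CLy^2}$ for all real $y$. Taking $y=\pm K/(CL)$ proves the tail bound. Then $m_L=\int_0^\infty2K\tau_L(K)\,dK\le CL$.

\subsubsection{A coercivity estimate}

Let $\mathcal R$ consist of $2\pi\mathbb Z$ and all $x$ with $(\lambda-\lambda')x\in2\pi\mathbb Z$ for two distinct eigenvalues $\lambda,\lambda'$ of $g$. This set is finite modulo $2\pi$. Let $d(x)$ be the distance from $x$ to $\mathcal R$.

The quadratic forms $\E\|W^\dagger BW-A\|^2$ and $\|A^\perp\|^2+\|A-B\|^2$ on pairs $(A,B)$ have the same kernel, because $I$ is in the support of $\nu$. They are therefore comparable. Take $B=R_{-x}A$, for which $\|A-B\|\ge c\,d(x)\|[g,A]\|$. For $A$ orthogonal to the commutant of $\G$, we obtain
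\begin{equation}\label{eq.coercive}
\En(A)\ge c\big(\|A^\perp\|^2+d(x)^2\|A\|^2\big).
\end{equation}
This subspace is $T_x$-invariant and contains $g-g_*$. For $x\notin\mathcal R$, it therefore contains a unique solution $f$ of $(1-T_x)f=g-g_*$, which is Hermitian. By \eqref{eq.form} and \eqref{eq.crude},
\begin{equation}\label{eq.upperM}
\|f\|\le C/d(x)^2,\qquad M_L(g-g_*)\le C\min\big(L^2,\,L/d(x)^2\big).
\end{equation}

\subsubsection{Case (b): upper bounds}

Now $g_*=0\ne g_0$. Integrating \eqref{eq.upperM} gives $m_L\le CL^{3/2}$. For $K\ge\sqrt L$ and $0<t\le2/K$,
\[
\E|h(x+t)-h(x)|^2\le C\min\Big(1,\frac{L}{K^2d(x)^2}\Big).
\]
Indeed, if $d(x)\ge4\sqrt L/K$, then $d\ge d(x)/2$ on $[x,x+t]$ and we integrate $h'$. Otherwise we use $|h|\le C$.

Integration over $x$ yields $\sum_k|e^{ikt}-1|^2\E|a_k|^2\le C\sqrt L/K$. For $|k|>K$, the average of $|e^{ikt}-1|^2$ over $t\in(0,2/K)$ is at least $1$. Hence $\tau_L(K)\le C\sqrt L/K$.

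\subsubsection{Case (b): lower bounds}

Let $\tilde h=h-\E h$. We first show that, for a small $x_1>0$ and a large $C_1$,
\begin{equation}\label{eq.slopes}
\E|\tilde h'(x)|^2\ge c\,\frac L{x^2},\qquad \E|\tilde h''(x)|^2\le C\,\frac{L^2}{x^4}
\qquad\text{whenever }\ \frac{C_1}{\sqrt L}\le x\le x_1 .
\end{equation}
We take $x_1\le1$ so small that $d(x)=x$ on $(0,2x_1]$ and that Lemma~\ref{le.mixing} holds there for the defining and conjugation representations.

\emph{Step 1: the size of $M_L(g)$.} We have $(1-T_x^*)g_0=-ix[g,g_0]+O(x^2)$ and $P[g,g_0]=[g_0,g_0]=0$. By \eqref{eq.coercive},
\[
\|g_0\|^2=\ip{g_0}{g}=\ip{(1-T_x^*)g_0}{f}\le C\big(x\|f^\perp\|+x^2\|f\|\big)\le Cx\sqrt{\En(f)} .
\]
After decreasing $x_1$, this gives $D=\En(f)-\|g\|^2\ge c/x^2$. By \eqref{eq.gordin} and \eqref{eq.upperM}, $M_L(g)\ge cL/x^2$ as soon as $Lx^2$ is large enough.

\emph{Step 2: the first derivative.} Let $0<\epsilon\le1/8$. Split $U_L=U^{(3)}U^{(2)}U^{(1)}$, where each outer piece has $m=\lceil\epsilon L\rceil$ layers. We will choose $C_1$ so large that $\epsilon L\ge1$. By \eqref{eq.upperM}, the two terms of $h'$ that differentiate an outer piece have mean square at most $C\epsilon L/x^2$.

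The remaining term is $i\ip a{U^{(3)}U^{(2)}SU^{(1)}b}$, where $S\in\mathfrak g$ is the sum $S_{L-2m}(g)$ for the middle piece. Conditionally on that piece, its mean square is
\[
\Tr\Big(T_x^m(aa^\dagger)\;U^{(2)}S\;(T_x^*)^m(bb^\dagger)\;S\,U^{(2)\dagger}\Big)
\ \ge\ Q(S)-Ce^{-cmx^2}\|S\|^2 .
\]
Here Lemma~\ref{le.mixing} replaces both powers by the twirl over $\G$, and Haar invariance removes $U^{(2)}$. When $\epsilon C_1^2$ is large, \eqref{eq.Q} and Step 1 bound the mean square of this term below by $cL/x^2$, with $c$ independent of $\epsilon$. Choosing first $\epsilon$ and then $C_1$, the triangle inequality gives $\E|h'(x)|^2\ge cL/x^2$.

To subtract the mean, put $\bar V=e^{igx}\E W$, so that $\E h'=i\sum_{l=1}^L\ip a{\bar V^{L-l}g\bar V^lb}$. By Lemma~\ref{le.mixing}, $\bar V^l$ is within $Ce^{-clx^2}$ of the projector onto the $\G$-fixed vectors. The product of this projector with $g$, in either order, is zero. Hence $|\E h'|\le CLe^{-cLx^2}$. This is an arbitrarily small multiple of $\sqrt L/x$ when $C_1$ is large, which proves the first half of \eqref{eq.slopes}.

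\emph{Step 3: the second derivative.} For $0<x\le2x_1$ and $|y|\le cx^2$, the matrix $A_y=I-2yT_xf$ lies between $I/2$ and $3I/2$. Since $g+T_xf=f$,
\[
T_xe^{-y\Gamma}A_y=T_x\big(I-2yf+O(y^2/x^2)\big)\le(1+Cy^2/x^2)A_y .
\]
The map $T_xe^{-y\Gamma}$ is positive, so we may iterate. By \eqref{eq.complex}, $\E|h(x+iy)|^2\le Ce^{CLy^2/x^2}$.

For $x$ as in \eqref{eq.slopes} and $C_1$ large, the disc around $x$ of radius $x/\sqrt L\le x^2/C_1$ lies in this region, and $\E|h|^2\le C$ on it. Cauchy's formula gives $\E|h''(x)|^2\le CL^2/x^4$. Centring can only decrease this, so \eqref{eq.slopes} is proved.

\emph{Step 4: from slopes to frequencies.} Let $C_1/\sqrt L\le\xi\le x_1/3$ and $t=\eta\xi/\sqrt L$ with $0<\eta\le1$. For $x\in[\xi,2\xi]$, Taylor's formula and \eqref{eq.slopes} give
\[
\big(\E|\tilde h(x+t)-\tilde h(x)|^2\big)^{1/2}\ge c\eta-C\eta^2=:c_2 .
\]
Fix $\eta$ so that $c_2>0$.

It suffices to treat integer $K$. Write $\tilde h=h_{\rm lo}+h_{\rm hi}$, where $h_{\rm lo}$ is the de la Vall\'ee Poussin mean~\cite{katznelson}. Its Fourier multiplier lies in $[0,1]$, equals $1$ for $|k|\le K$ and vanishes for $|k|\ge2K$, and $\sup|h_{\rm lo}|\le3\sup|\tilde h|$. By Bernstein's inequality, $|h_{\rm lo}(x+t)-h_{\rm lo}(x)|\le CK\xi/\sqrt L$.

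Choose $\xi=c_3\sqrt L/K$, with $c_3\le x_1/3$ so small that this bound is at most $c_2/2$. The choice is admissible for $\sqrt L\le K\le c_3L/C_1$. Then
\[
\frac{c_2^2\,\xi}{4}\le\E\int_\xi^{2\xi}|h_{\rm hi}(x+t)-h_{\rm hi}(x)|^2dx\le8\pi\sum_{|k|>K}\Var(a_k).
\]
This proves \eqref{eq.power}. Taking $K=cL$ in $m_L\ge K^2\tau_L(K)$ gives $m_L\ge cL^{3/2}$. At $x=C_1/\sqrt L$ we have $\E|h'|^2\ge cL^2$. Together with $|h'|\le CL$, this gives $\E\max|h'|\asymp L$.

\subsubsection{Case (c)}

Fix a short closed interval of small positive inputs that avoids $\mathcal R$. We have $S_L(g)=Lg_*+S_L(g-g_*)$, and $g_*$ commutes with $U_L$. By \eqref{eq.upperM}, uniformly on this interval,
\[
L^{-2}\E|h'(x)|^2=\ip{g_*a}{(T_x^*)^L(bb^\dagger)\,g_*a}+o(1).
\]
By Lemma~\ref{le.mixing}, we may replace $(T_x^*)^L$ with $R_{Lx}P_\Z$. Its average over the interval converges to the projector onto the $R_t$-fixed part of $\Z$, which is the twirl over $\G$. The average of the right side thus tends to $Q(g_*)>0$.

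Hence $m_L\asymp L^2$, and the Lipschitz estimate follows as before. Finally, $m_L\le CK^2+CL^2\tau_L(K)$ gives $\tau_L(cL)\ge c$. \qed

\subsection{Proof of Theorem~\ref{th.exponents}}\label{app.exponents}

Averaging $|h'(x)|^2$ over the input and readout gives a nonzero, unitarily invariant quadratic form in the traceless Hermitian matrix $S_L(g)$. By Schur's lemma, it is a positive multiple of $\|S_L(g)\|^2$. So $m_L$ is a constant multiple of $\int_0^{2\pi}M_L(g)\,dx$.

We study this integral near an arbitrary point $x_0$. Replacing $W$ by $e^{igx_0}W$, we may take $x_0=0$.

\subsubsection{Separation of time scales}

We apply Kato's reduction process~\cite{kato}, as in the theory of multiple time scales~\cite{coderch}. We construct analytic projections $P_q(x)$, commuting with $T_x$ and orthogonal at $x=0$, such that
\begin{equation}\label{eq.Bq}
(1-T_x)P_q(x)=x^qB_q(x)
\end{equation}
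with $B_q$ analytic. Start from $P_0=1$.

Given $P_q$, note that $B_q=P_qB_qP_q$. For any $A$,
\[
0\le\En(P_q(x)A)=2x^q\re\ip A{B_q(0)A}+O(x^{q+1}).
\]
Thus $B_q(0)+B_q(0)^*\ge0$. This implies $\ker B_q(0)=\ker B_q(0)^*$, so the kernel and range of $B_q(0)$ are orthogonal complements. If $q$ is odd, using both signs of $x$ shows that $B_q(0)$ is skew-adjoint. Consequently,
\begin{equation}\label{eq.odd}
\En(A)\le C|x|^{q+1}\|A\|^2\qquad(q\text{ odd},\ A\in\ran P_q(x)).
\end{equation}

Let $\Pi_q(x)$ be the Riesz projection of $B_q(x)$ for the eigenvalues that do not tend to zero with $x$. It is analytic, and $\Pi_q(0)$ projects orthogonally onto $\ran B_q(0)$. Put $P_{q+1}=P_q-\Pi_q$. Then $B_q(0)P_{q+1}(0)=0$, which gives \eqref{eq.Bq} for $q+1$.

Only finitely many $\Pi_q$ are nonzero. The final projection $P_\infty$ satisfies \eqref{eq.Bq} for all large $q$, so $(1-T_x)P_\infty(x)=0$. For small $x\ne0$, the restriction of $1-T_x$ to $\ran\Pi_q(x)$ has norm $O(|x|^q)$, and its inverse has norm $O(|x|^{-q})$.

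For such $x$, the projection $P_\infty(x)$ maps onto $\ker(1-T_x)$ along $\ran(1-T_x)$. It is orthogonal because $T_x$ is a contraction. By \eqref{eq.M} and the mean ergodic theorem, $M_L(g)/L^2\to\|P_\infty(x)g\|^2$. If $P_\infty g\not\equiv0$ near some $x_0$, then $m_L\asymp L^2$. From now on we assume that this happens nowhere.

\subsubsection{The contribution of each scale}

Write $g=\sum_qG_q(x)$ with $G_q=\Pi_qg$, and discard the terms that vanish identically. Then
\[
G_q(x)=x^{s_q}\big(b_q+O(x)\big),\qquad 0\ne b_q\in\ran B_q(0),
\]
for integers $s_q\ge0$. Also $G_q=(1-T)f_q$ with $f_q\in\ran\Pi_q$ and $\|f_q\|\le C|x|^{s_q-q}$. By \eqref{eq.crude},
\begin{equation}\label{eq.level}
M_L(G_q)\le C|x|^{2s_q}\min\big(L^2,\,L|x|^{-q}\big).
\end{equation}
Put $\beta_q=(2s_q+1)/q$, with $\beta_0=\infty$, and let $\beta=\min_q\beta_q$. We claim that, over a small neighbourhood of $0$,
\begin{equation}\label{eq.local}
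\int M_L(g)\,dx\le CL\quad\text{if }\beta\ge1,\qquad\quad
\int M_L(g)\,dx\asymp L^{2-\beta}\quad\text{if }\beta<1.
\end{equation}

For the upper bounds it suffices to treat each $G_q$. If $\beta_q>1$, then $2s_q\ge q$ and \eqref{eq.level} is $O(L)$. If $\beta_q<1$, splitting the integral at $|x|=L^{-1/q}$ gives $O(L^{2-\beta_q})$. If $\beta_q=1$, then $q$ is odd and \eqref{eq.odd} gives $\En(f_q)\le C$. By \eqref{eq.gordin}, $M_L(G_q)\le C(L+|x|^{-q-1})$. Using this for $|x|>L^{-1/q}$, and \eqref{eq.level} elsewhere, gives $O(L)$.

For the lower bound, fix $q$ with $\beta_q=\beta<1$. The relations $2s_p+1\ge\beta p$ and $2s_q+1=\beta q$ imply
\begin{equation}\label{eq.dominant}
s_p>s_q\quad(p>q),\qquad\quad s_p+\tfrac12(q-p)>s_q\quad(p<q).
\end{equation}
Consider the window $\eta L^{-1/q}\le x\le2\eta L^{-1/q}$, for a small fixed $\eta$. There $\|T^jG_q-G_q\|\le Cjx^q\|G_q\|\le\frac12\|G_q\|$ for $j\le L$. So \eqref{eq.M} gives $M_L(G_q)\ge cL^2x^{2s_q}$.

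By \eqref{eq.level} and \eqref{eq.dominant}, every other $M_L(G_p)$ is $o(L^2x^{2s_q})$ in the window. The triangle inequality and integration over the window complete the proof of \eqref{eq.local}.

\subsubsection{A dominant scale is even}

Suppose, for a contradiction, that $\beta_q=\beta<1$ with $q=2r-1$. Let $\mathcal A=\ran P_q(0)$ and $B=B_q(0)$. For $A\in\mathcal A$, put
\[
A_x=P_q(x)A,\qquad \Delta_A(x)=W^\dagger e^{-igx}A_xe^{igx}W-A_x .
\]
By \eqref{eq.odd}, $\E\|\Delta_A\|^2=O(x^{2r})$. The function $\Delta_A$ is analytic and bounded on a complex disc, uniformly in $W$. Its Taylor coefficients of order below $r$ therefore vanish almost surely, and
\begin{equation}\label{eq.Delta}
\Delta_A=O(x^r),\qquad\Delta_A'=O(x^{r-1})
\end{equation}
with deterministic constants.

Let $A,J\in\mathcal A$. Expand $V^\dagger A_xJ_xV=(A_x+\Delta_A)(J_x+\Delta_J)$ and use $\E\Delta_A=-x^qB_q(x)A$. This gives
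\begin{equation}\label{eq.leibniz}
(1-T)(A_xJ_x)=x^q\big(B(A)J+AB(J)\big)+O(x^{q+1}).
\end{equation}
Applying $\Pi_p$ with $p<q$ shows that $\Pi_p(A_xJ_x)=O(x^{q-p})$. Hence $AJ\in\mathcal A$. The same argument gives $I\in\mathcal A$, and also $A^\dagger\in\mathcal A$ because $T$ commutes with taking adjoints. Applying $P_q$ to \eqref{eq.leibniz} and dividing by $x^q$ now gives $B(AJ)=B(A)J+AB(J)$.

Thus $B$ is a derivation of a $*$-algebra of matrices. Such an algebra is a direct sum of full matrix algebras, so all its derivations are inner. Since $b_q\in\ran B$, we can write $b_q=[J,A]$ with $J,A\in\mathcal A$. Put $u_x=[J_x,A_x]$. Then $u_0=b_q$, and $(1-T)u_x=O(x^q)$ by \eqref{eq.leibniz}. We estimate $\ip{u_x}g$ in two ways.

First, \eqref{eq.Delta} gives, almost surely,
\[
V^\dagger J_xV=J_x+O(x^r),\qquad V^\dagger\big(\partial_xA_x-i[g,A_x]\big)V=\partial_xA_x+O(x^{r-1}).
\]
Multiply these identities and take the trace. The terms $\Tr(J_x\partial_xA_x)$ cancel, leaving $\Tr(J_x[g,A_x])=O(x^{r-1})$. By cyclicity,
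\begin{equation}\label{eq.first}
\ip{u_x}g=O(x^{r-1}).
\end{equation}

Second, expand $g=\sum_pG_p$. The terms with $p>q$ are $o(|x|^{s_q})$ by \eqref{eq.dominant}. For $p<q$, apply Cauchy--Schwarz to the nonnegative form $\ip u{(1-T)f}+\ip{(1-T)u}f$. This gives
\[
|\ip{u_x}{G_p}|\le\sqrt{\En(u_x)\En(f_p)}+\|(1-T)u_x\|\,\|f_p\|\le C|x|^{s_p+(q-p)/2},
\]
which is also $o(|x|^{s_q})$. Therefore $\ip{u_x}g=x^{s_q}(\|b_q\|^2+o(1))$. Comparison with \eqref{eq.first} yields $s_q\ge r-1$, that is, $\beta_q\ge1$. This is the required contradiction.

Now cover the circle by finitely many of our neighbourhoods. If one of them has $\beta<1$, then \eqref{eq.local} gives $m_L\asymp L^\alpha$ with $\alpha$ in the last set of \eqref{eq.set}. Otherwise $m_L\le CL$.

\subsubsection{Sublinear growth is bounded}

It remains to treat the case $m_L\le CL$. Away from the finitely many centres, $f=\sum_qf_q$ is the unique solution of $(1-T_x)f=g$ in $\ran(1-T_x)$. It is Hermitian and continuous in $x$. By \eqref{eq.gordin}, $M_L(g)/L\to D(x)$. If $D$ is positive somewhere, Fatou's lemma gives $m_L\asymp L$.

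Otherwise $V^\dagger fV=Tf$ almost surely, at each of these inputs. With $F=Tf$, this reads $fV=VF$, so $V'=igV=i(f-F)V=i[V,F]$. Differentiating the definition of $T_x$ gives
\[
\partial_xT_x=i\big(T_x\circ\mathrm{ad}_F-\mathrm{ad}_F\circ T_x\big),\qquad \mathrm{ad}_F=[F,\cdot\,].
\]
The traces of all powers of $T_x$ are therefore locally constant. By continuity, the spectrum of $T_x$ is constant on the whole circle.

The eigenvalue $1$ of a contraction is semisimple. Hence $f$ is obtained by applying the reduced resolvent at $1$ to $g$. This operator is a resolvent integral over a fixed small contour, so it is bounded uniformly in $x$. Now \eqref{eq.gordin} gives $M_L(g)\le4\|f\|^2\le C$, and $m_L$ is bounded. \qed

\subsection{Proof of Theorem~\ref{th.attained}}\label{app.attained}

Take one qubit with $g=Z/2$. By \eqref{eq.M}, the choice $W=X$ gives bounded $m_L$, Haar-random $W$ gives $\alpha=1$, and $W=I$ gives $\alpha=2$. Now fix $0\le s<r$ and $N=2^n\ge r+1$.

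\emph{The fixed gate.} Let $p$ be a polynomial of degree less than $N$, with $p(0)=1$ and no zeros in the closed unit disc. Then
\[
\chi(\zeta)=\zeta^N\,\overline{p(1/\bar\zeta)}\big/p(\zeta)
\]
is a Blaschke product of degree $N$ with $\chi(0)=0$. On the circle, $\chi(e^{it})=e^{i\vartheta(t)}$, where $\vartheta(t)=Nt-2\im\log p(e^{it})$ and $\vartheta'>0$.

We can choose $p$ so that $\vartheta'-N$ vanishes to order exactly $s$ at $t=0$. To see this, consider the map sending $p$ to the derivatives of orders $1,\dots,s+1$ of $\im\log p(e^{it})$ at $0$. Its differential at $p=1$ is onto, because real trigonometric polynomials of degree less than $N$ realize every jet of order $2N-2$. By the implicit function theorem, the map takes the value $(0,\dots,0,\epsilon)$ for small $\epsilon\ne0$.

Our Hilbert space is $\mathcal H=\{p_1/p:\deg p_1<N\}$, with the inner product of $L^2$ on the circle. This is the $N$-dimensional model space $H^2\ominus\chi H^2$. We use Clark's theorem~\cite{clark} in the following form. The operator $F_x$ that sends $\chi/\zeta$ to the constant $e^{ix}$, and multiplies the orthogonal complement of $\chi/\zeta$ by $\zeta$, is unitary on $\mathcal H$. Its eigenvalues are the $N$ distinct solutions of $\chi(\zeta)=e^{ix}$. The eigenvector for $\zeta$ is the vector representing evaluation at $\zeta$.

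Let $P_{\bf1}$ project onto the constants, so that $F_x=e^{ixP_{\bf1}}F_0$. Let $w\in\mathcal H$ be the normalization of $(\zeta-1)^r/p(\zeta)$. Define
\[
g=P_{\bf1}-I/N,\qquad W=F_0\,e^{i\theta ww^\dagger},\qquad\theta\text{ uniform on }[0,2\pi].
\]
Let $v$ be a unit eigenvector of $F_x$ with eigenvalue $e^{it}$. First-order perturbation theory gives $\ip v{P_{\bf1}v}=dt/dx=1/\vartheta'(t)$. Hence
\begin{equation}\label{eq.clark}
\ip v{gv}=\frac1{\vartheta'(t)}-\frac1N,\qquad|\ip vw|\asymp|e^{it}-1|^r .
\end{equation}

\emph{The time scales.} The comparison of quadratic forms used for \eqref{eq.coercive} gives $\En(A)\asymp\|F_x^\dagger AF_x-A\|^2+\|[ww^\dagger,A]\|^2$. The eigenvalues of $F_x$ are uniformly separated. In its eigenbasis $v_1,\dots,v_N$, we therefore have
\begin{equation}\label{eq.clarkform}
\En(A)\asymp\sum_{i\ne j}|A_{ij}|^2+\sum_{i,j}|w_i|^2|w_j|^2|A_{ii}-A_{jj}|^2 .
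\end{equation}
We restrict to the traceless matrices, which reduce $T_x$ and contain $g$. If $x\ne\vartheta(0)$ modulo $2\pi$, all $w_i$ are nonzero. Then $1-T_x$ is invertible, and a neighbourhood of $x$ contributes $O(L)$.

Shift the remaining point to $x=0$, and let $v_1(x)$ be the eigenvector whose eigenvalue passes through $1$ there. By \eqref{eq.clark}, $|w_1|\asymp|x|^r$, while the other $|w_i|$ are bounded below. Put $e_x=v_1v_1^\dagger-I/N$. Equation \eqref{eq.clarkform} shows that
\[
\ker(1-T_0)=\mathbb Ce_0,\qquad\En(A)\ge cx^{2r}\|A\|^2,\qquad\En(e_x)\le Cx^{2r}.
\]
Since $T$ is a contraction, both $\|(1-T)e_x\|^2$ and $\|(1-T^*)e_x\|^2$ are at most $\En(e_x)$. Also $\ip{e_x}{(1-T)e_x}=\En(e_x)/2$, as $e_x$ is Hermitian. With respect to $\mathbb Ce_x$ and its orthogonal complement,
\[
1-T_x=\begin{pmatrix}O(x^{2r})&O(x^r)\\O(x^r)&\Lambda_x\end{pmatrix},\qquad\|\Lambda_x^{-1}\|\le C .
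\]
By the Schur complement formula, the unique small eigenvalue is $O(x^{2r})$, and its left and right eigenvectors are $e_x+O(x^r)$. The lower bound on $\En$ shows that this eigenvalue has order exactly $x^{2r}$.

The only scales are thus $q=0$ and $q=2r$. By \eqref{eq.clark}, $|\ip{e_x}g|\asymp|x|^s$. Since $s<r$, it follows that $\|\Pi_{2r}(x)g\|\asymp|x|^s$. Hence $\beta=(2s+1)/(2r)$, and \eqref{eq.local} gives $m_L\asymp L^{2-(2s+1)/(2r)}$. \qed

\end{document}
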